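# Displacement Budgets and Worst-Case Rates for AdaGrad on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate-wise AdaGrad is normally run without projection, yet its polynomial guarantees for convex problems assume bounded iterates. Without that assumption, the known $O(1/T)$ bound for smooth convex functions has a constant that is exponential in the dimension $d$. We show that the true constant depends on the ratio $c=\eta L/b_0$ formed from the step size, the smoothness constant and the initial accumulator. For $c\le1$, the last iterate converges at rate $O(1/T)$ with the dimension-free constant $\exp(O(\ln^{3/2}\kappa))$, where $\kappa$ is the initial error in units of $\eta b_0$. The earlier argument gives $e^{\kappa}$, and we prove that the exponent $3/2$ is exact. Once $c$ exceeds an absolute constant, the worst-case constant is $c^{\Theta(d)}$. In particular, there are smooth convex problems, with all parameters polynomial in $d$, on which AdaGrad needs $2^{\Omega(d)}$ exact gradient steps to reduce the initial error by a factor of $30$. The upper bound rests on a budget that charges displacement, measured in the optimizer's own metric, to loss descent.

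## 1 Introduction

AdaGrad [4, 10] divides each coordinate of the gradient by the root of its accumulated squares. Its classical convex analysis involves $\max_t\|x_t-x^\star\|_\infty$, a property of the run rather than of the problem. Recent analyses still assume a bound on this quantity or enforce one by projection [7, 8].

Much less is known about the unprojected method, even with exact gradients of a smooth convex function. Traoré and Pauwels [16] proved that the iterates converge, and asked whether their approach can improve on the bounds of the regret analysis. Liu, Nguyen, Ene and Nguyen [9] gave the first explicit rates. Their constant is polynomial for the scalar variant AdaGrad-Norm, but contains a $d$-th power for AdaGrad itself. Last-iterate rates for the coordinate-wise method, and for smooth convex objectives, are listed as open in [14]. This leaves two questions. Is the exponential dependence real? If it is, can a condition on the initialization remove it?

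We answer both. When the initial accumulator dominates the curvature, displacement along the trajectory obeys a budget in every later AdaGrad metric (Theorem 3.1). This gives a last-iterate rate with a dimension-free, quasi-polynomial constant (Theorem 3.2), which is optimal up to the constant in the exponent (Theorem 4.1). When domination fails by a large constant factor, the exponential dependence on $d$ is real (Theorem 5.1). AdaGrad can then be exponentially slower than AdaGrad-Norm run with the same parameters.

The method for the upper bound comes from Moayedikia's analysis of model merging [11]. There, a base statistic is assumed to dominate the curvature, each task vector is charged to the loss descent it achieves, and the charges are combined by a triangle inequality in one common metric. We apply this scheme to consecutive segments of a single run. The new difficulty is that the metric changes between segments. We show that for AdaGrad this change costs only the logarithm of the factor that a Loewner comparison would give.

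Section 2 describes the algorithm and the existing bound. Section 3 gives the upper bound, and Sections 4 and 5 give the lower bounds. Section 6 discusses earlier work. All proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_B^2=x^\top Bx$, and $\preceq$ for the Loewner order. Also $(y)_+=\max\{y,0\}$ and $\ln^+y=(\ln y)_+$.

## 2 Setting and Assumptions

Fix a step size $\eta>0$, an initial accumulator $b_{0,j}=b_0>0$ and a starting point $x_1\in\mathbb R^d$. For $t\ge1$, AdaGrad computes

$$
g_t=\nabla f(x_t),\qquad b_{t,j}=\sqrt{b_{t-1,j}^2+g_{t,j}^2},\qquad x_{t+1}=x_t-\eta B_t^{-1}g_t,
$$

where $B_t=\operatorname{diag}(b_{t,1},\dots,b_{t,d})$.

**Assumption 1 (Smooth convex objective).** The function $f:\mathbb R^d\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x^\star$.

This assumption holds throughout. We write $\delta_t=f(x_t)-f(x^\star)$ and $R=\|x_1-x^\star\|$, and set

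$$
c=\frac{\eta L}{b_0},\qquad \kappa=e+\frac{2\delta_1}{\eta b_0},\qquad \ell=\ln\kappa\ge1,\qquad U=\frac{b_0R^2}{\eta}.
$$

**Assumption 2 (Domination by the initial accumulator).** $c\le1$.

For twice differentiable $f$ this says $\nabla^2f\preceq B_0/\eta$, the counterpart of the domination hypothesis in [11]. Under it, gradient descent with the preconditioner frozen at $B_0$ has error at most $U/(2T)$ after $T$ steps. The assumption does not switch adaptivity off, since an accumulator can still grow by a factor of order $\kappa$.

The following form of the bound of [9] is our benchmark.

**Proposition 2.1 (Determinant bound, after [9]).** *Let $\Lambda=1+2\delta_1/(d\eta b_0)+2c\ln^+c$. For every value of $c$,*

$$
\sum_{t\ge1}\delta_t\le\tfrac12\Lambda^d\,(U+\eta b_0d\Lambda).
$$

Appendix A.1 gives a short proof. Under Assumption 2, the factor $\Lambda^d$ increases to $e^{\kappa-e}$ as $d\to\infty$.

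## 3 The Displacement Budget

**Theorem 3.1 (Budget in a later metric).** *Under Assumption 2, for all $1\le s\le t\le T+1$,*

$$
\|x_t-x_s\|_{B_T}^2\le 8\eta\,\ell\,(t-s)\,(\delta_s-\delta_{T+1}).
$$

The proof is in Appendix A.2. Passing through the comparison $B_T\preceq\kappa B_0$ would give a factor of order $\kappa$ in place of $\ell$. Two facts produce the gain. A coordinate can move quickly only by multiplying its accumulator, and every increase of an accumulator is itself paid for by descent.

**Theorem 3.2 (Dimension-free last-iterate rate).** *Under Assumption 2, for every $T\ge1$,*

$$
\delta_T\le \exp\bigl(150\,\ell^{3/2}\bigr)\,\frac UT .
$$

The proof is in Appendix A.3. Adding the budgets of segments of doubling length shows that the error decays at least like $t^{-\Omega(1/\sqrt\ell)}$. After $O(\ell^{3/2})$ doublings it is below $\eta b_0$. From then on the determinant of the metric grows by at most a constant factor, and the usual $1/T$ argument applies.

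**Example 3.3.** Take the customary step size $\eta=\|x_1-x^\star\|_\infty$ and let $b_0=\eta L$. Then $\kappa\le d+e$ and $U=LR^2$. The constant multiplying $LR^2/T$ is $\exp(O(\ln^{3/2}(d+e)))$, whereas the determinant factor can be $2^d$.

## 4 Tightness in the Dominated Regime

The quasi-polynomial constant cannot be replaced by a polynomial one.

**Theorem 4.1 (The exponent $3/2$ is exact).** *There is an absolute constant $c_0>0$ with the following property. For all $\eta,b_0>0$ and all sufficiently large $\bar\kappa$, some instance satisfying Assumptions 1 and 2, with*

$$
\kappa\le\bar\kappa,\qquad R^2\le\eta^2\bar\kappa,\qquad d\le\ln^{3/2}\bar\kappa,
$$

*has $\delta_t\ge\eta b_0$ for every $t\le\exp(c_0\ln^{3/2}\bar\kappa)$.*

Here $U\le\eta b_0\bar\kappa$. Together with Theorem 3.2, this shows that the supremum of $T\delta_T/U$, over all $T$ and all dominated instances with $\kappa\le\bar\kappa$, is

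$$
\exp\bigl(\Theta(\ln^{3/2}\bar\kappa)\bigr).
$$

The same holds for the best iterate. The proof is in Appendices A.4 and A.5.

**Remark 4.2 (How the instance works).** Informally, very small but exponentially growing gradients move a fresh coordinate a distance of order $\eta\sqrt{t\ell}$ in $t$ steps, at negligible cost in descent. The instance uses them to push that coordinate away from the minimizer. The remaining error then comes to depend on this coordinate, which returns by only about $\eta\sqrt t$ in the next $t$ steps. So a doubling of time removes a fraction of order $1/\sqrt\ell$ of the error, while the next coordinate is being pushed further out.

## 5 Exponential Slowdown Without Domination

For large $c$, a single unstable step can multiply an accumulator by a factor of order $c$ without any descent. Applied to a coordinate that is far from the minimizer, this makes its return much slower.

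**Theorem 5.1 (Lower bound without domination).** *There is an absolute constant $C$ with the following property. Let $\eta,b_0>0$, $d\ge3$, $N=\lfloor(d-1)/2\rfloor$, $\alpha\in(0,\tfrac12]$ and $c\ge C/\alpha^2$. There is an instance on $\mathbb R^d$ with $L=cb_0/\eta$, $\delta_1\le5\eta b_0$ and $R^2\le C\eta^2c/\alpha^2$ on which*

$$
\delta_t\ge\tfrac14\,\eta b_0\,t^{-\alpha}\qquad\text{for every } t\le\bigl(\alpha^2c/C\bigr)^{N/(1-\alpha)} .
$$

The proof is in Appendices A.4 and A.6.

**Corollary 5.2.** *Let $d\ge3$.*

*(a) For $c\ge4C$, consider all instances with $L=cb_0/\eta$, $\delta_1\le5\eta b_0$ and $R^2\le4C\eta^2c$. Then*

$$
\tfrac18\Bigl(\frac c{4C}\Bigr)^{N}\le\ \sup_{\text{instances},\,T}\ \frac{T\min_{t\le T}\delta_t}{\eta b_0}\ \le\ (5+2c\ln c)^{d+1}(4Cc+d).
$$

*For $c$ above an absolute constant, both sides are $c^{\Theta(d)}$.*

*(b) There is an instance with $c=O(d^2)$, $R/\eta=O(d^2)$ and $\delta_1=\Theta(\eta b_0)$ on which $\delta_t\ge\delta_1/30$ for every $t\le2^N$.*

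*(c) For fixed $c\ge8C$, no bound of the form $\min_{t\le T}\delta_t\le e^{o(d)}T^{-\beta}$ holds with $\beta>\sqrt{2C/c}$, even when $\eta$, $b_0$ and the bounds on $\delta_1$ and $R$ are fixed.*

*Proof.* For (a), take $\alpha=\tfrac12$ and $T=\lfloor(c/4C)^{2N}\rfloor$. The upper bound is Proposition 2.1. For (b), take $\alpha=1/d$ and $c=2Cd^2$, and note that $t^{-\alpha}\ge2^{-1/2}$ for $t\le2^N$. For (c), take $\alpha=\sqrt{2C/c}$ and $T=2^N$, and let $d\to\infty$. ∎

**Remark 5.3 (The cause is coordinate-wise adaptation).** On the instances of part (b), AdaGrad-Norm with the same $\eta$ and $b_0$ reaches error $\varepsilon\delta_1$ within $\operatorname{poly}(d)/\varepsilon$ steps, by [9, Theorem 3.1]. So does gradient descent with step size $1/L$.

## 6 Related Work

The closest results are the convergence theorem of Traoré and Pauwels [16] and the explicit rate of Liu et al. [9]. The first uses the variable-metric Fejér framework of Combettes and Vũ [3]. Arguments of this kind pay a multiplicative factor for every change of metric. We use one only in the last phase of Theorem 3.2, when the product of those factors is bounded. Besançon and Le [1] extend convergence of the iterates to generalized smoothness. The polynomial rates in [7, 8] require bounded iterates or a projection. Corollary 5.2 shows that this requirement cannot be dropped, even without noise.

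Existing negative results use other mechanisms. Orabona and Pál [12] show that scale-free mirror descent can have linear regret on unbounded domains, against losses that change with time. The lower bounds of Ou and Wang [13] are one-dimensional and driven by noise. Those of Bojovic, Salzo and Pontil [2] concern composite objectives. Each of our instances is one fixed smooth function with exact gradients. Variants anchored at the starting point [5, 12] are different algorithms, and our lower bounds do not apply to them.

The combination of domination, descent budgets and a triangle inequality is taken from [11], where the metric is fixed. An earlier inequality charging Euclidean displacement to descent is the "improve or localize" lemma of Jin, Netrapalli and Jordan [6]. Prescribing a gradient sequence and then interpolating it is a standard lower-bound technique, for which we use the theorem of Taylor, Hendrickx and Glineur [15].

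## 7 Conclusion

On smooth convex functions, the constant in the $O(1/T)$ rate of unprojected AdaGrad is $\exp(\Theta(\ln^{3/2}\kappa))$ when the initial accumulator dominates the curvature. It is $c^{\Theta(d)}$ when domination fails by a large factor. Raising $b_0$ to $\eta L$ therefore changes the worst case from exponential to quasi-polynomial, but does not make it polynomial.

The results have limits. The bounds match up to constant factors in the exponent, and the absolute constants are large. We do not determine the behaviour for $c$ between $1$ and the threshold of Theorem 5.1, or whether the exponent in Corollary 5.2(c) is attained. The lower bounds concern the iterates, not the value at their average. Finally, Theorem 5.1 uses exact arithmetic and a finely chosen starting point, so it says nothing about random initialization.

## Appendix A: Proofs

Write $p_t=\|g_t\|^2_{B_t^{-1}}$ and $V_t=\|x_t-x^\star\|^2_{B_{t-1}}$. We begin with three standard inequalities.

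**Lemma A.1.** *For $1\le s\le t$ and every coordinate $j$,*

$$
\sum_{r=s}^t\frac{g_{r,j}^2}{b_{r,j}^2}\le2\ln\frac{b_{t,j}}{b_{s-1,j}},\qquad \operatorname{tr}(B_t-B_{s-1})\le\sum_{r=s}^tp_r, \tag{1}
$$

$$
\frac{V_{t+1}}{\det B_t}\le\frac{V_t}{\det B_{t-1}}-\frac{2\eta\delta_t-\eta^2p_t}{\det B_t}. \tag{2}
$$

*Proof.* The first inequality sums $1-y\le-\ln y$ at $y=b_{r-1,j}^2/b_{r,j}^2$. The second sums $b_{r,j}-b_{r-1,j}\le g_{r,j}^2/b_{r,j}$. For (2), expanding the square and using convexity gives $V_{t+1}\le\|x_t-x^\star\|^2_{B_t}-2\eta\delta_t+\eta^2p_t$. Since no accumulator decreases, $B_t\preceq(\det B_t/\det B_{t-1})B_{t-1}$. ∎

### A.1 Proof of Proposition 2.1

Smoothness gives

$$
\delta_{t+1}\le\delta_t-\frac\eta2p_t+\frac{\eta^2L}2\sum_{j:\ b_{t,j}<\eta L}\frac{g_{t,j}^2}{b_{t,j}^2}. \tag{3}
$$

By (1), the last term sums over $t$ to at most $d\eta^2L\ln^+c$. Hence $\sum_tp_t\le db_0(\Lambda-1)$. By (1) and the AM–GM inequality, $b_0^d\le\det B_t\le(\Lambda b_0)^d$. Summing (2) now yields $2\eta\sum_t\delta_t\le\Lambda^d(b_0R^2+\eta^2db_0\Lambda)$. ∎

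### A.2 Proof of Theorem 3.1

Under Assumption 2 the sum in (3) is empty. So $\delta_t$ is non-increasing, and

$$
\operatorname{tr}(B_T-B_{s-1})\le\sum_{r=s}^Tp_r\le\frac2\eta(\delta_s-\delta_{T+1}),\qquad B_T\preceq\kappa B_0. \tag{4}
$$

Fix $j$ and put $\rho=b_{T,j}/b_{s-1,j}\in[1,\kappa]$. Cauchy–Schwarz and (1) give

$$
(x_{t,j}-x_{s,j})^2\le2\eta^2(t-s)\ln\rho .
$$

Also $\rho\ln\rho=(\rho-1)\ln\rho+\ln\rho\le2\ell(\rho-1)$. Therefore

$$
b_{T,j}(x_{t,j}-x_{s,j})^2\le4\eta^2\ell\,(t-s)(b_{T,j}-b_{s-1,j}).
$$

Sum over $j$ and apply (4). ∎

### A.3 Proof of Theorem 3.2

Assume $\delta_1>0$ and let $n=\lceil\kappa U/\delta_1\rceil$. Since $\delta_1\le LR^2/2\le U/2$, we have $n\delta_1\le2\kappa U$. By (4), $\|x_1-x^\star\|^2_{B_t}\le\eta n\delta_1$ for every $t$. For $k\ge0$ put

$$
t_k=1+(2^k-1)n,\qquad \varphi_k=\delta_{t_k},\qquad q=2^{-1/2}.
$$

*Step 1: adding the budgets.* By (4), some $t\in[t_k,t_{k+1})$ has $p_t\le2(\varphi_k-\varphi_{k+1})/(\eta2^kn)$. Split $x_t-x_1$ at the times $t_i$ and apply Theorem 3.1 to each piece in the metric $B_t$. Since $\delta_{t+1}\ge\varphi_{k+1}$,

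$$
\|x_t-x^\star\|_{B_t}\le\sqrt{\eta n\delta_1}+\sum_{i=0}^k\sqrt{8\eta\ell\,2^in\,(\varphi_i-\varphi_{k+1})}.
$$

Convexity gives $\varphi_{k+1}\le\delta_t\le\sqrt{p_t}\,\|x_t-x^\star\|_{B_t}$. The difference $\varphi_k-\varphi_{k+1}$ is at most $\delta_1$, and at most $\varphi_i-\varphi_{k+1}$ for each $i\le k$. Hence

$$
\varphi_{k+1}\le2q^{k+1}\delta_1+4\sqrt\ell\sum_{i=0}^kq^{k-i}(\varphi_i-\varphi_{k+1}). \tag{5}
$$

*Step 2: solving the recursion.* Let $\theta=1/(100\sqrt\ell)$ and $\bar\varphi_k=4\delta_1e^{-\theta k}$. We claim that $\varphi_k\le\bar\varphi_k$. This is clear for $k=0$. Suppose it first fails at $k+1$. Since $\theta\le1/100$,

$$
\sum_{m\ge0}q^m\bigl(e^{\theta(m+1)}-1\bigr)=\frac{e^\theta-1}{(1-q)(1-qe^\theta)}\le12.5\,\theta .
$$

Then (5) implies $\bar\varphi_{k+1}<2q^{k+1}\delta_1+\tfrac12\bar\varphi_{k+1}$. This is impossible because $e^{-\theta}>q$.

*Step 3: the metric stabilizes.* Take $k=\lceil200\ell^{3/2}\rceil$ and $\tau=t_k\le2^kn$. Then $\delta_\tau\le4\delta_1/\kappa^2\le\eta b_0$. For $t\ge\tau$, (4) gives

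$$
\ln\frac{\det B_t}{\det B_{\tau-1}}\le\frac{\operatorname{tr}(B_t-B_{\tau-1})}{b_0}\le2 .
$$

Theorem 3.1 also gives

$$
V_\tau\le2\eta n\delta_1+16\eta\ell\tau\delta_1\le36\,\eta\ell\kappa2^kU .
$$

*Step 4: conclusion.* By (3), $2\eta\delta_t-\eta^2p_t\ge2\eta\delta_{t+1}$. Summing (2) over $\tau\le t<T$ therefore gives $2\eta(T-\tau)\delta_T\le e^2V_\tau$. For $T\ge2\tau$ it follows that $T\delta_T\le36e^2\ell\kappa2^kU$. For $T<2\tau$ we have $T\delta_T\le2\tau\delta_1\le4\kappa2^kU$. Finally, $36e^2\ell\kappa2^k\le\exp(150\ell^{3/2})$. ∎

### A.4 Realizing a prescribed trajectory

Replacing $f$ by $\eta b_0f(\cdot/\eta)$ turns a run with parameters $(1,1)$ into one with parameters $(\eta,b_0)$ and preserves $c$ and $\kappa$. We therefore take $\eta=b_0=1$ from now on. We use the following published result.

**Interpolation theorem** [15, Theorem 4]. *Given finitely many triples $(x_i,g_i,f_i)$, there is a convex $F$ with $1$-Lipschitz gradient, $F(x_i)=f_i$ and $\nabla F(x_i)=g_i$, if and only if, for all $i,j$,*

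$$
f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\tfrac12\|g_i-g_j\|^2 .
$$

Both instances contain one coordinate $y$, the *clock*, which supplies slack in these inequalities. They also contain $N$ coordinates $z$, the *carriers*, which keep the error large.

**The clock.** Fix $\alpha\in(0,\tfrac12]$, $H\ge1$ and an integer $n\ge1$. For real $t>0$ define

$$
u(t)=\ln^+(t/n),\qquad h(t)=He^{-\alpha u(t)},\qquad \gamma(t)=H\sqrt{\alpha/n}\;e^{-(1+\alpha)u(t)/2},
$$

and write $h_t,\gamma_t$ at integer times. Then $\max\{t,n\}\gamma_t^2=\alpha Hh_t$.

The clock starts at $y_1=-110\sqrt{n/\alpha}$ and receives the gradient $-\gamma_t$. Its accumulator is $\hat b_t=(1+\sum_{r\le t}\gamma_r^2)^{1/2}$, and its step is $m_t=y_{t+1}-y_t=\gamma_t/\hat b_t$.

Comparison with an integral gives $Hh_t\le\sum_{r\ge t}\gamma_r^2\le\tfrac32Hh_t$. In particular $H\le\hat b_\infty\le2H$. We have

$$
m_t\ge\frac{\gamma_t}{2H},\qquad \frac{h_t}2\le\sum_{r\ge t}\gamma_rm_r\le3h_t,\qquad \gamma_t\sum_{r<t}m_r\le3h_t. \tag{6}
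$$

The two lower bounds follow from $\hat b_\infty\le2H$. The middle upper bound follows from

$$
\sum_{r\ge t}\gamma_rm_r\le2(\hat b_\infty-\hat b_{t-1})\le\frac2H\sum_{r\ge t}\gamma_r^2 .
$$

For the last bound, $m_r\le r^{-1/2}$ when $r\le n$, and $m_r\le n^{-1/2}(r/n)^{-(1+\alpha)/2}$ when $r>n$. Thus $\sum_{r<t}m_r\le4\sqrt n\,e^{(1-\alpha)u(t)/2}$, and multiplying by $\gamma_t$ gives $4\sqrt\alpha\,h_t\le3h_t$.

**The carriers.** Let $a_t,z_t\in\mathbb R^N$ be prescribed gradients and positions, with $z_1=0$ and $a_t=0$ for all large $t$. For a sequence indexed by time, a bar denotes the average of consecutive terms, as in $\bar a_r=(a_r+a_{r+1})/2$. For $s\ne t$, let $I$ be the set of integers $r$ with $\min\{s,t\}\le r<\max\{s,t\}$, and define

$$
E(s,t)=\frac1{2H}\sum_{r\in I}\gamma_r|\gamma_t-\bar\gamma_r|,\qquad
Z(s,t)=\operatorname{sgn}(s-t)\sum_{r\in I}\langle\bar a_r-a_t,\,z_{r+1}-z_r\rangle .
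$$

We have $\gamma_r\ge\max\{r,n\}(\gamma_r-\gamma_{r+1})$, and the sum $\sum_{r\in I}(\gamma_r-\gamma_{r+1})|\gamma_t-\bar\gamma_r|$ telescopes to $\tfrac12(\gamma_s-\gamma_t)^2$. Hence

$$
E(s,t)\ge\frac{\max\{n,\min\{s,t\}\}}{4H}\,(\gamma_s-\gamma_t)^2. \tag{7}
$$

**Lemma A.2 (Realization).** *Suppose that $n\ge4H(1+K^2)$ and that the following hold.*

- *(R1) $\|a_{t+1}-a_t\|\le K(\gamma_t-\gamma_{t+1})$ for all $t$.*
- *(R2) $Z(s,t)\ge-\tfrac12E(s,t)$ for all distinct $s,t\le T$.*
- *(R3) $0\le\sum_{r\ge t}\langle\bar a_r,z_r-z_{r+1}\rangle\le h_t$ for all $t\le T$.*
- *(R4) For $t\le T$ we have $\langle a_t,z_t\rangle\ge-h_t$, and $\langle a_t,z_t\rangle\ge8h_t$ if $u(t)\ge5$.*

*Then there is a convex $F$ on $\mathbb R^{1+N}$ with $1$-Lipschitz gradient and $\min F=F(0)=0$ such that, for all $t\le T$,*

$$
\nabla F(y_t,z_t)=(-\gamma_t,a_t),\qquad h_t/4\le F(y_t,z_t)\le4h_t .
$$

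*Proof.* Put $x_t=(y_t,z_t)$, $g_t=(-\gamma_t,a_t)$ and $f_t=\sum_{r\ge t}\langle\bar g_r,x_r-x_{r+1}\rangle$. Since $\gamma_r/2\le\bar\gamma_r\le\gamma_r$, (6) and (R3) give $h_t/4\le f_t\le4h_t$.

For distinct $s,t\le T$, apply (6), (R2), (7) and (R1) in turn:

$$
\begin{aligned}
f_s-f_t-\langle g_t,x_s-x_t\rangle&=\sum_{r\in I}m_r|\gamma_t-\bar\gamma_r|+Z(s,t)\ \ge\ \tfrac12E(s,t)\\
&\ge\tfrac12(1+K^2)(\gamma_s-\gamma_t)^2\ \ge\ \tfrac12\|g_s-g_t\|^2 .
\end{aligned}
$$

It remains to add the triple $(0,0,0)$. Summing (R1) from $t$ onward gives $\|a_t\|\le K\gamma_t$, so $\tfrac12\|g_t\|^2\le h_t/16\le f_t$. If $u(t)\le5$, then $|y_1|\gamma_t\ge110e^{-5/2}h_t\ge9h_t$. By (R4) and (6), for every $t\le T$,

$$
\langle g_t,x_t\rangle=|y_1|\gamma_t+\langle a_t,z_t\rangle-\gamma_t\sum_{r<t}m_r\ge5h_t\ge f_t+\tfrac12\|g_t\|^2 .
$$

All the interpolation inequalities therefore hold. ∎

In both constructions $a_{t,k}=\beta_k(t)-\pi_k(t)$ for $k=0,\dots,N-1$, with $\pi_k,\beta_k\ge0$. The support of $\pi_k$ precedes that of $\beta_k$, with a gap between them. We call $r$ a *push step* of carrier $k$ if $\pi_k(r)>0$, and a *hold step* if $\beta_k(r)>0$. The carrier increases at push steps and decreases at hold steps. Two observations follow.

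- **(O1)** Push and hold steps contribute nonnegative terms to the sum in (R3).
- **(O2)** At a push step $r\in I$, the part of $Z(s,t)$ coming from $\beta_k$ is nonnegative. Indeed, $\beta_k$ vanishes at $r$ and $r+1$, and $\beta_k(t)>0$ forces $t>r$ and hence $s<t$.

Below, $\chi(x)=(1-|x-1|)_+$ is the tent function on $[0,2]$.

### A.5 Proof of Theorem 4.1

Let $\lambda=\tfrac15\ln\bar\kappa$ and $\epsilon=10^{-7}$, and set

$$
\alpha=\frac{18}{\epsilon\sqrt\lambda},\qquad H=e^{4\lambda},\qquad n=\lceil8H\rceil,\qquad N=\lfloor2\lambda/\alpha\rfloor,\qquad T=2^Nn .
$$

Take $\lambda$ so large that $\alpha\le\tfrac12$ and $2\lambda^2e^\lambda\le\epsilon\alpha e^{2\lambda}$. For $t\le T$ we have $h_t\ge e^{2\lambda}$. Put $n_k=2^kn$ and $\mu_k=\epsilon\alpha h(n_k)$, so that $\mu_k\ge2\lambda^2e^\lambda$.

Carrier $k$ moves only within the window $W_k=[n_k,11n_k]$. Each time lies in at most four windows. On $W_k$,

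$$
\gamma\ge\frac{\gamma(n_k)}7,\qquad |\gamma'|\ge\frac{\gamma(n_k)}{154\,n_k},\qquad\text{where } \gamma(n_k)^2=\frac{\alpha Hh(n_k)}{n_k}. \tag{8}
$$

*Step 1: the push.* We prescribe the speeds $v_r=\sqrt{\lambda/n_k}\,\chi(r/n_k-1)$, which satisfy $v_r^2\le\tfrac12$. Starting from $b_0=1$, define

$$
b_r=b_{r-1}/\sqrt{1-v_r^2},\qquad \pi_k(r)=v_rb_r .
$$

Then $b_r^2=b_{r-1}^2+\pi_k(r)^2$, so AdaGrad moves the carrier by exactly $v_r$. The total displacement is $\sqrt{\lambda n_k}$, and $\ln b_r\le\sum_iv_i^2\le\lambda$.

Since $b_{r+1}-b_r\le v_{r+1}^2b_{r+1}$,

$$
|\pi_k(r+1)-\pi_k(r)|\le2\lambda^{3/2}e^\lambda n_k^{-3/2}\le\mu_k\lambda^{-1/2}n_k^{-3/2}. \tag{9}
$$

As $\pi_k$ vanishes outside $(n_k,3n_k)$, it follows that $\pi_k\le\mu_k/\sqrt{\lambda n_k}$.

*Step 2: the hold.* Let $\psi(x)$ equal $(x-4)^2$ on $[4,5]$, $1$ on $[5,10]$, $11-x$ on $[10,11]$, and $0$ elsewhere. Set $\beta_k(t)=\mu_kn_k^{-1/2}\psi(t/n_k)$.

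At time $4n_k+i$ with $1\le i\le n_k$, the AdaGrad step has size at most $i^2/(\sum_{j\le i}j^4)^{1/2}\le\sqrt{5/i}$. Later steps have size at most $\sqrt{5/n_k}$. So for all $1\le i\le7n_k$ the step is at most $6/\sqrt i$, and the total return is at most $32\sqrt{n_k}$.

*Step 3: conditions (R1), (R3) and (R4).* Within $W_k$, each increment of $a_{t,k}$ has size at most $2\mu_kn_k^{-3/2}$. By (8) this is at most $308\epsilon(\gamma_t-\gamma_{t+1})$. So (R1) holds with $K=1$.

Carrier $k$ contributes at most $33\mu_k$ to the sum in (R3), and contributes nothing unless $11n_k\ge t$. For such $k$ we have $h(n_k)\le4h_t$. Since $1-2^{-\alpha}\ge\alpha/2$, the sum is at most $264\epsilon h_t$. With (O1), this proves (R3).

A carrier being pushed contributes at least $-\mu_k\ge-4\epsilon h_t$ to $\langle a_t,z_t\rangle$. A carrier being held has position at least $(\sqrt\lambda-32)\sqrt{n_k}\ge\tfrac12\sqrt{\lambda n_k}$, so its contribution is nonnegative. If $5n\le t\le T$, then $t\in[5n_k,10n_k]$ for some $k<N$, and that carrier contributes at least $\tfrac12\mu_k\sqrt\lambda\ge9h_t$. This proves (R4).

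*Step 4: condition (R2).* Fix $s,t,k$. Let $J$ be the intersection of $W_k$ with the interval between $s$ and $t$, and suppose its length $|J|$ is positive. Let $t'$ be the endpoint of $J$ nearest to $t$. Either $t'=t$ or $t'$ is an endpoint of $W_k$, so $\pi_k(t')=\pi_k(t)$ and $\beta_k(t')=\beta_k(t)$. Put $\xi_k=\mu_k(|J|/n_k)^2$, with $\xi_k=0$ when there is no such intersection. By (O2), only three contributions of carrier $k$ to $Z(s,t)$ can be negative.

1. *The $\pi_k$ part at push steps.* By (9) and $v_r\le\sqrt{\lambda/n_k}$, its size is at most $\xi_k$.

2. *The $\pi_k$ part at hold steps.* It vanishes unless $t<3n_k$ and $J$ contains a hold step. In that case $|J|\ge n_k$, and its size is at most $32\sqrt{n_k}\max\pi_k\le32\xi_k$.

3. *The $\beta_k$ part at hold steps.* If there are such steps, the right endpoint of $J$ is $4n_k+i^*$ with $2\le i^*\le7n_k$. The mean of $i^{-1/2}$ over a final segment of $\{1,\dots,i^*-1\}$ is at most $3/\sqrt{i^*}$. So the carrier returns by at most $18|J|/\sqrt{i^*}$ within $J$. The slope of $\beta_k$ on $J$ has size at most $2\mu_ki^*n_k^{-5/2}$. This part therefore has size at most $36\sqrt7\,\xi_k\le96\xi_k$.

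Thus $Z(s,t)\ge-129\sum_k\xi_k$. On the other hand, by (8) the steps within $J$ contribute to $E(s,t)$ at least

$$
\frac1{2H}\cdot\frac{\gamma(n_k)^2}{1078\,n_k}\cdot\frac{|J|^2}2=\frac{\xi_k}{4312\,\epsilon}.
$$

Each step is counted at most four times. Hence $Z\ge-129\cdot4\cdot4312\,\epsilon E\ge-\tfrac12E$.

*Step 5: conclusion.* Let $f$ be the function $F$ of Lemma A.2. By induction on $t$, AdaGrad started at $(y_1,0)$ follows the prescribed trajectory. So $\delta_t\ge e^{2\lambda}/4\ge1$ for all $t\le T$, and $\ln T=\Omega(\lambda^{3/2})$. We have $c=1$. For large $\lambda$,

$$
\kappa\le e+8H\le\bar\kappa,\qquad R^2=110^2n/\alpha\le\bar\kappa,\qquad d=N+1\le\ln^{3/2}\bar\kappa . \qquad\blacksquare
$$

### A.6 Proof of Theorem 5.1

We may assume $d=2N+1$, adding an unused coordinate otherwise. Set

$$
C=10^{14},\qquad \epsilon=\tfrac1{25},\qquad H=1,\qquad \nu=c/4,\qquad n=\lceil1600\,\nu/\alpha\rceil .
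$$

Define $\sigma$ by $e^{(1-\alpha)\sigma}=e^2\alpha^2c/C$, so that $\sigma\ge2$. Put $n_k=ne^{k\sigma}$ and $T=\lfloor ne^{N\sigma}\rfloor$.

*Step 1: the prescribed trajectory.* Let $\psi$ now be the continuous function that vanishes outside $[4,6+\sigma]$, equals $1$ on $[5,5+\sigma]$, and is linear on the two remaining intervals. Define

$$
\pi_k(t)=\epsilon\gamma_t\,\chi(u(t)-k\sigma),\qquad \beta_k(t)=\epsilon\sqrt\nu\,\gamma_t\,\psi(u(t)-k\sigma).
$$

At any time, at most one carrier is pushed and at most two are held.

Let $z_t$ be the AdaGrad trajectory for these gradients, with one addition. At time $r_k=\lceil e^3n_k\rceil$, carrier $k$ receives an extra gradient $\nu/4$, which we call its *kick*. The kick is not part of $a_t$ and will be supplied in Step 5.

Before the kick, the squared accumulator lies between $1$ and $1+\tfrac32\epsilon^2\le2$. So the kick lowers the carrier by an amount in $[\tfrac34,1]$, and leaves its accumulator at least $\nu/4$. Consequently

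$$
\text{push steps have size at most }\epsilon\gamma_r,\qquad \text{hold steps have size at most }4\epsilon\gamma_r/\sqrt\nu . \tag{10}
$$

Let $P_k=z_{r_k,k}$ be the peak position. At least $2n_k$ integers $r$ satisfy $u(r)-k\sigma\in[\tfrac12,\tfrac32]$. At each of them $\chi\ge\tfrac12$ and $\gamma_r\ge e^{-9/8}\gamma(n_k)$. Also $t\gamma(t)\ge\sqrt{\alpha n}\ge40\sqrt\nu$ for all $t\ge n$. Hence

$$
P_k\ge\tfrac15\epsilon\,n_k\gamma(n_k)\ge2. \tag{11}
$$

*Step 2: conditions (R1) and (R3).* The functions $\chi$ and $\psi$ are $1$-Lipschitz with values in $[0,1]$, and $|d\gamma/du|\ge\gamma/2$. As functions of $\gamma$, therefore, $\pi_k$ is $3\epsilon$-Lipschitz and $\beta_k$ is $3\epsilon\sqrt\nu$-Lipschitz. At most three of them are active at once, so (R1) holds with $K=\sqrt\nu$. Clearly $n\ge4(1+K^2)$.

Kicks contribute nothing to (R3), because $\bar a_{r_k,k}=0$. By (O1) and (10), the sum in (R3) lies between $0$ and $9\epsilon^2\sum_{r\ge t}\gamma_r^2\le h_t$.

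*Step 3: condition (R2).* By (O2), (10) and the Lipschitz bounds, a push step $r$ contributes at least $-3\epsilon^2\gamma_r|\gamma_t-\bar\gamma_r|$ to $Z(s,t)$. A hold step contributes at least $-24\epsilon^2\gamma_r|\gamma_t-\bar\gamma_r|$. Together they contribute at least $-102\epsilon^2E\ge-\tfrac14E$.

The kicks contribute at least $-\|a_t\|_1\ge-\tfrac18\sqrt\nu\,\gamma_t$. They contribute nothing unless $r_k\in I$ and $a_{t,k}\ne0$ for some $k$. In that case either $t>n$ and $s\ge2t$, or $t\ge e^4n$ and $s\le t/2$. Take $s'=2t$ in the first case and $s'=\lfloor t/2\rfloor$ in the second. By (7),

$$
E(s,t)\ge E(s',t)\ge\frac{t\gamma_t^2}{80}\ge\tfrac12\sqrt\nu\,\gamma_t .
$$

So the kicks also contribute at least $-\tfrac14E$, and (R2) holds.

*Step 4: condition (R4).* By (6), $\gamma_t\sum_{r<t}\gamma_r\le6h_t$. By (10), a pushed carrier then contributes at least $-6\epsilon^2h_t$ to $\langle a_t,z_t\rangle$. A held carrier contributes at least $\beta_k(t)(P_k-1)-24\epsilon^2h_t$. Using (11),

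$$
\langle a_t,z_t\rangle\ge\tfrac12\sum_k\beta_k(t)P_k-h_t .
$$

If $t\le T$ and $u(t)\ge5$, then $u(t)-k\sigma\in[5,5+\sigma]$ for some $k<N$. For $t\ge n$, the product $t\gamma(t)$ is proportional to $t^{(1-\alpha)/2}$, and $t\gamma_t^2=\alpha h_t$. Therefore

$$
\tfrac12\beta_k(t)P_k\ge\frac{\epsilon^2\sqrt\nu}{10}\,\alpha h_t\,e^{-(1-\alpha)(5+\sigma)/2}\ge\frac{\epsilon^2\sqrt C}{20e^{7/2}}\,h_t\ge9h_t .
$$

This proves (R4). Let $F$ be the function given by Lemma A.2.

*Step 5: producing the kicks.* Add coordinates $w^{(0)},\dots,w^{(N-1)}$. Writing $z^{(k)}$ for carrier $k$, define

$$
f(y,z,w)=F(y,z)+\frac\nu2\sum_k\Bigl[(w^{(k)})^2+\bigl(z^{(k)}+w^{(k)}-P_k-\tfrac14\bigr)_+^2\Bigr].
$$

This function is convex, has minimum $f(0)=0$, and has a gradient that is Lipschitz with constant $1+3\nu\le c$.

To choose the initial value of $w^{(k)}$, consider one-dimensional AdaGrad on $\tfrac\nu2w^2$:

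$$
w_{t+1}=(1-\nu/b_t)\,w_t,\qquad b_t^2=1+\nu^2\sum_{r\le t}w_r^2 .
$$

As long as $|w_1|,\dots,|w_t|\le\tfrac14$, we have $|w_{t+1}|\ge2|w_t|$. This follows by induction, since doubling at the earlier steps gives $b_t^2\le1+\tfrac43\nu^2w_t^2\le\nu^2/9$.

The iterates depend continuously on $w_1$. Let $w^\circ$ be the least $w_1>0$ for which $\max_{t<r_k}|w_t|=\tfrac14$. At $w_1=w^\circ$, doubling gives $|w_{r_k}|\ge\tfrac12$. At $w_1=0$ all iterates vanish. By the intermediate value theorem, and a change of sign if needed, some initial value satisfies

$$
|w_t|\le\tfrac14\ \text{ for } t<r_k,\qquad w_{r_k}=\tfrac12,\qquad |w_1|\le2^{-r_k}.
$$

Start $w^{(k)}$ at this value, and start $(y,z)$ at $(y_1,0)$.

We check by induction on $t\le T$ that AdaGrad on $f$ follows the prescribed trajectory in $(y,z)$. The function $F$ supplies the gradients $(-\gamma_t,a_t)$, so only the hinge terms need attention.

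- Before time $r_k$, we have $z^{(k)}\le P_k$ and $w^{(k)}\le\tfrac14$. The hinge has zero gradient.
- At time $r_k$, its argument equals $\tfrac14$. It supplies exactly the kick $\nu/4$.
- After time $r_k$, we have $z^{(k)}\le P_k-\tfrac34$. Also $|w^{(k)}|\le1$, because each of its steps, including the one at $r_k$, points toward zero and has length below $1$. The hinge again has zero gradient.

*Step 6: conclusion.* For $t\le T$ we have $\delta_t\ge F(y_t,z_t)\ge h_t/4\ge\tfrac14t^{-\alpha}$. This range includes every integer $t\le(\alpha^2c/C)^{N/(1-\alpha)}$. The times $r_k$ are distinct and exceed $\nu$, so the coordinates $w^{(k)}$ add at most $1$ to each of $\delta_1$ and $R^2$. Hence $\delta_1\le5$ and $R^2\le110^2n/\alpha+1\le Cc/\alpha^2$. ∎
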